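# Portfolio diversification and the speed of ambiguous correlations: a sharp threshold in the robust dynamic mean-variance problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time robust mean-variance selection among $d$ assets when the ambiguous correlations cannot move arbitrarily fast. The estimated Sharpe ratios are stationary Gaussian processes with nondegenerate idiosyncratic components of Hurst index $H$. The correlations stay in a box around a matrix with eigenvalues bounded away from zero, and their paths obey a Hölder bound of order $\gamma$. We determine up to constant factors the robust risk premium, that is, the exponent in the value function, of an investor who holds at most $m$ assets at a time. For a fixed box and Hölder constant, and without drift ambiguity, its order is
$$\sum_{k=1}^m k^{-2H/\gamma}\log\frac{ed}{k},\qquad 1\le m\le d .$$
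The general formula is uniform in the width of the box and in the Hölder constant, and includes bounded rectangular drift ambiguity. It yields a sharp threshold. If $\gamma<2H$, one asset at a time earns a fraction of the optimal premium that is bounded below uniformly in $d$. Under full ambiguity this fraction tends to one as the Hölder constant grows. If $\gamma\ge2H$, the fraction tends to zero as $d\to\infty$ for every finite Hölder constant. For diffusive Sharpe ratios, a Lipschitz bound on correlations thus overturns anti-diversification in large markets, while a Hölder bound of lower order does not.

## 1 Introduction

Many investors hold far fewer securities than mean-variance theory recommends, see French and Poterba (1991) and Calvet, Campbell and Sodini (2007). One explanation is that they distrust their model and choose the portfolio that does best in the least favorable case.

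In one-period models, ambiguity about expected returns can exclude assets from the portfolio, see Garlappi, Uppal and Wang (2007) and Boyle, Garlappi, Uppal and Wang (2012). Large ambiguity about correlations leaves a single risky asset, see Jiang, Liu, Tian and Zeng (2022). This effect is called anti-diversification. Pflug and Pohl (2018) and Liu and Liu (2026) obtain concentration for wide classes of risk functionals when the copula is unknown.

In continuous time, ambiguous correlation is studied by Fouque, Pun and Wong (2016), Ismail and Pham (2019), and Deng and Pang (2026). The work closest to ours is Pham, Wei and Zhou (2022), hereafter PWZ. For deterministic, time-varying ambiguity sets they reduce the robust mean-variance problem to minimizing the risk premium date by date. They describe the optimal portfolio for two and three assets. Under full correlation ambiguity they show that the investor holds at most the asset that is currently best. They only outline the case of intervals in higher dimension, and leave open that of randomly evolving sets.

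These continuous-time models restrict the level of the correlations but not their speed, and the worst case of PWZ uses this freedom. Without drift ambiguity it can be written $\rho^{ij}_t=\hat\beta^i_t\hat\beta^j_t/\max_l|\hat\beta^l_t|^2$, where $\hat\beta^i$ are the Sharpe ratios. Every revision of an expected return is matched at once by a revision of the correlations. An investor may know little about future correlations and still reject such scenarios. Uncertainty sets that link successive dates appear in discrete-time robust optimization, see Nohadani and Sharma (2022), but we know of no result on how path regularity affects diversification.

**Table 1.** Related models of ambiguity in portfolio choice.

| Work | Time | Ambiguous object | Speed of correlations |
|---|---|---|---|
| Garlappi et al.; Boyle et al. | one period | drift | not applicable |
| Jiang et al.; Pflug–Pohl; Liu–Liu | one period | dependence | not applicable |
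| Fouque et al.; Ismail–Pham; Deng–Pang | continuous | correlation or covariance | unrestricted |
| PWZ | continuous | drift and correlation | unrestricted |
| This paper | continuous | drift and correlation | Hölder bound of any order |

We ask how much a robust investor gains from holding $m$ assets out of $d$, and how the answer depends on the level and on the speed of the ambiguity. The estimated Sharpe ratios are Gaussian, with idiosyncratic fluctuations of size $h^H$ over a time $h$, as in assumption (H) below. Our contributions are the following.

(1) We prove a *diversification law*, Theorem 4.1. It gives the order of the robust risk premium in one formula, uniformly in $d$, $m$, the width of the correlation intervals, the Hölder constant, and a drift ambiguity level in $[0,1]$. Known correlations and correlations of unrestricted speed are its two extreme cases.

(2) We show that anti-diversification under full ambiguity is stable, uniformly in the number of assets, if and only if $\gamma<2H$ (Theorem 5.1). The worst case displayed above suggests the threshold $\gamma=H$. The true threshold is twice as large.

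(3) We identify a joint effect of the two kinds of ambiguity (Theorem 5.2). When $\gamma>2H$, either kind alone leaves the investor needing a positive fraction of all assets to reach the optimal order of the premium. With both, a power of $\log d$ assets suffices.

Part I develops the theory. Section 2 sets up the problem, Section 3 reduces it to an optimization over correlation processes, and Section 4 states the diversification law. Part II, which consists of Section 5, draws the financial consequences. The main estimates are proved in the Appendix.

# Part I: Theoretical developments

## 2 Problem formulation

### 2.1 Model uncertainty setting

The horizon is $T>0$ and the interest rate is zero. There are $d$ risky assets with known volatilities $\sigma_i$ and prices $dS^i_t=\sigma_iS^i_t\,dB^i_t$. The drift of $B$ is thus the vector of Sharpe ratios. We fix $H\in(0,1)$, $\gamma>0$ and $\nu\ge1$.

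Let $Z$ be a $d'$-dimensional Brownian motion indexed by $(-\infty,T]$, with $d'\ge d$. The estimated Sharpe ratios are
$$\hat\beta^i_t=\mu_i+\int_{-\infty}^t g_i(t-s)\,dZ^i_s+\sum_{l=d+1}^{d'}\int_{-\infty}^t g_{il}(t-s)\,dZ^l_s,$$
with deterministic kernels in $L^2(\mathbb R_+)$. The first integral is idiosyncratic, and the others are common factors. Let $f_i$ be the spectral density, so that $\mathrm{Cov}(\hat\beta^i_t,\hat\beta^i_s)=\int e^{\mathrm i\omega(t-s)}f_i(\omega)d\omega$. Let $\hat C=(\hat\rho^{ij})$ be a reference correlation matrix. We assume throughout:

**(H)** $\hat C\succeq I/\nu$, and for all $i$, $\omega\in\mathbb R$ and $h\in(0,1]$,
$$|\mu_i|\le\nu,\qquad f_i(\omega)\le\nu(1+|\omega|)^{-1-2H},\qquad \int_0^h g_i(u)^2du\ge h^{2H}/\nu .$$

We write $\lesssim$ and $\asymp$ for inequalities up to positive constants that depend only on $(H,\gamma,\nu,T)$, unless stated otherwise. The letters $c,K,K_1,\dots$ denote such constants. The spectral bound gives
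$$\mathbb E|\hat\beta^i_t|^2\lesssim1,\qquad \mathbb E|\hat\beta^i_t-\hat\beta^i_s|^2\lesssim|t-s|^{2H},\tag{2.1}$$
and we work with a continuous version of $\hat\beta$.

**Remark 2.1.** Ornstein–Uhlenbeck predictors satisfy (H) with $H=1/2$. The kernel $u^{H-1/2}e^{-u}$ gives an example for every $H$. The top eigenvalue of $\hat C$ is unrestricted, so $\hat C$ may contain strong market and sector factors. ◊

Put $p=\lceil\gamma\rceil-1$. For a $p$ times continuously differentiable function on $[0,T]$, let
$$[f]_\gamma=\sup_{s\ne t}\frac{|f^{(p)}(t)-f^{(p)}(s)|}{|t-s|^{\gamma-p}} .$$
In particular $[f]_1$ is the Lipschitz constant. Ambiguity is described by three numbers,
$$\epsilon\in[0,2],\qquad L\in[0,\infty],\qquad\delta\in[0,1].$$
Let $\mathcal C$ be the set of continuous paths $C_t=(\rho^{ij}_t)$ of positive definite correlation matrices such that
$$|\rho^{ij}_t-\hat\rho^{ij}|\le\epsilon\quad\text{and}\quad[\rho^{ij}]_\gamma\le L\qquad\text{for all }i\ne j,\ t\in[0,T].$$
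The choice $\epsilon=2$ is *full ambiguity* about the level. For $L=\infty$ only continuity is required.

A *scenario* is a law $\mathbb Q$ of $(Z,C)$ under which $C\in\mathcal C$, $Z$ is a Brownian motion, and for each $t\in[0,T]$ the increments of $Z$ after $t$ are independent of the past of $(Z,C)$ up to $t$. Correlations may thus react to the predictors, but cannot anticipate them. We write $\mathcal Q$ for the set of scenarios.

A *prior* is a law $\mathbb P$ of $(Z,C,B)$ with the same properties, the past now including $B$, such that
$$B_t=\int_0^t\beta_sds+M_t,\qquad\|\beta_t-\hat\beta_t\|_\infty\le\delta,\qquad d\langle M\rangle_t=C_tdt,\qquad\langle M,Z\rangle=0 .$$
Here $\beta$ is progressively measurable and $M$ is a continuous local martingale. The set of priors is $\mathcal P$. Remark 3.1 discusses the removal of the last condition.

### 2.2 Robust mean-variance problem

Let $\alpha^i_t$ be $\sigma_i$ times the amount held in asset $i$. Wealth satisfies $dX_t=\alpha_t^\top dB_t$ with $X_0=x_0$. A strategy is a Borel feedback rule that depends on time, current wealth and the past of $(\hat\beta,C,B)$. Observing $C$ is natural, since it is the derivative of the quadratic covariation of $B$.

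The class $\mathcal A_m$ consists of the rules with at most $m$ nonzero coordinates at each date such that, under every prior, the wealth equation has a unique strong solution and
$$\mathbb E\int_0^T\big(|\alpha_t^\top\beta_t|+\alpha_t^\top C_t\alpha_t\big)dt<\infty .$$
The assets held may change over time, and $m=d$ imposes no restriction. For a risk aversion $\lambda>0$, set
$$J(\alpha,\mathbb P)=\mathbb E_{\mathbb P}[X_T]-\lambda\mathrm{Var}_{\mathbb P}(X_T),\qquad V_0(m)=\sup_{\alpha\in\mathcal A_m}\inf_{\mathbb P\in\mathcal P}J(\alpha,\mathbb P).$$
We define the *robust risk premium* $\mathcal R(m)$ by
$$V_0(m)=x_0+\frac1{4\lambda}\big(e^{\mathcal R(m)}-1\big).$$
With known deterministic coefficients and $m=d$, this exponent is the cumulated squared Sharpe ratio $\int_0^T\beta_t^\top C_t^{-1}\beta_t\,dt$, see Zhou and Li (2000). In PWZ it is the integral of the minimal risk premium.

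## 3 Separation principle and robust solution

The constraint $[\rho^{ij}]_\gamma\le L$ links different dates, so the premium cannot be minimized date by date. The wealth process can still be separated from the search for an adverse correlation.

Let $W_m$ be the set of vectors with at most $m$ nonzero coordinates. For $x\in\mathbb R^d$ and a positive definite correlation matrix $C$, define
$$\underline R_m(x,C)=\max_{w\in W_m}\big\{2w^\top x-2\delta\|w\|_1-w^\top Cw\big\},$$
$$\overline R_m(x,C)=\min_{\|\beta-x\|_\infty\le\delta}\ \max_{w\in W_m}\big\{2w^\top\beta-w^\top Cw\big\}.$$
Let $w_m(x,C)$ be a Borel maximizer in the first line. Put
$$\underline q_m=\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}\exp\Big(-\int_0^T\underline R_m(\hat\beta_t,C_t)dt\Big),$$
and define $\overline q_m$ in the same way from $\overline R_m$.

**Theorem 3.1 (Separation principle).** *For $1\le m\le d$,*
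$$-\log\underline q_m\le\mathcal R(m)\le-\log\overline q_m .$$
*The lower bound is guaranteed by the admissible strategy*
$$\alpha^*_t=\Big(x_0+\frac1{2\lambda\underline q_m}-X_t\Big)w_m(\hat\beta_t,C_t).$$
*If $\delta=0$, $m=1$ or $m=d$, the two bounds coincide and $\alpha^*$ is optimal.*

The proof combines the quadratic embedding of Zhou and Li (2000) with the exponential computation in PWZ. For a single model, formulas of this type are classical, see Laurent and Pham (1999).

**Proof.** For $X_T\in L^2$ and $z\in\mathbb R$,
$$z-\frac1{4\lambda}-\lambda\mathbb E(z-X_T)^2=J(\alpha,\mathbb P)-\lambda\Big(z-\mathbb EX_T-\frac1{2\lambda}\Big)^2.\tag{3.1}$$

• *Step 1: lower bound.* Fix a prior. Write $w_t=w_m(\hat\beta_t,C_t)$ and $R_t=\underline R_m(\hat\beta_t,C_t)$, which are pathwise bounded. Optimality of $w_t$ among its positive multiples gives
$$w_t^\top\beta_t\ge w_t^\top\hat\beta_t-\delta\|w_t\|_1=w_t^\top C_tw_t=R_t .$$
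Let $z=x_0+1/(2\lambda\underline q_m)$. Then $z-X=(z-x_0)N$, where $N=\mathcal E(-\int w^\top dB)$ is a stochastic exponential. The positive processes $N$ and $N^2$ have drifts $-Nw^\top\beta$ and $-N^2(2w^\top\beta-R)\le-N^2R$. By localization, $\mathbb E\int Nw^\top\beta\,dt\le1$ and $\mathbb E\int N^2R\,dt\le1$. Hence $\alpha^*\in\mathcal A_m$. Moreover,
$$N_T^2\le e^{-\int_0^TR_tdt}\,D_T,\qquad D=\mathcal E\Big(-2\int w^\top dM\Big).$$
Let $T_n=\inf\{t:\int_0^tR_sds\ge n\}\wedge T$ and $d\mathbb P^n=D_{T_n}d\mathbb P$. This change of measure leaves the law of the data up to time $0$ unchanged. Since $\langle M,Z\rangle=0$, Girsanov's theorem shows that the law of $(Z,C)$ under $\mathbb P^n$ is a scenario. Thus $\mathbb E[N_T^21_{\{T_n=T\}}]\le\underline q_m$, and in the limit $\mathbb EN_T^2\le\underline q_m$. By (3.1),
$$J(\alpha^*,\mathbb P)\ge x_0+\frac1{4\lambda}\big(1/\underline q_m-1\big).$$

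• *Step 2: upper bound.* Fix a scenario $\mathbb Q$ and write now $R_t=\overline R_m(\hat\beta_t,C_t)$. Let $\beta_t$ be a minimizer in its definition, chosen as a Borel function of $(\hat\beta_t,C_t)$. With a Brownian motion $W$ independent of $(Z,C)$, the equation $dB=\beta\,dt+C^{1/2}dW$ defines a prior $\mathbb P$.

For $\alpha\in\mathcal A_m$ and $Y=z-X$, the drift of $Y_t^2e^{\int_0^tR}$ is
$$e^{\int_0^tR}\big(R_tY_t^2-2Y_t\alpha_t^\top\beta_t+\alpha_t^\top C_t\alpha_t\big)\ge0 .$$
Conditionally on $(Z,C)$, the functions $R$ and $\beta^\top C^{-1}\beta$ are bounded, and $\int\alpha^\top C\alpha\,dt$ is integrable. Hence $\sup_tY_t^2$ is conditionally integrable, and the local martingale part is a conditional martingale. It follows that
$$\mathbb EY_T^2\ge(z-x_0)^2q,\qquad q=\mathbb E_{\mathbb Q}\,e^{-\int_0^TR_tdt}.$$
Maximizing (3.1) over $z$ gives $J(\alpha,\mathbb P)\le x_0+(1/q-1)/(4\lambda)$. This also holds if $X_T\notin L^2$, since then $J=-\infty$. It remains to optimize over $\mathbb Q$.

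• *Step 3: equality.* Clearly $\underline R_m=\overline R_m$ if $\delta=0$. For $m=1$ both equal $\max_i(|x_i|-\delta)_+^2$. For $m=d$ they agree by the minimax theorem, since the objective is concave in $w$ and linear in $\beta$, which ranges over a cube. □

**Remark 3.1.** Suppose that priors may have any covariation $\langle M,Z\rangle$. Step 2 is unaffected. In Step 1, replacing $w$ by $w/3$ gives
$$N_T^2\le e^{-\frac13\int_0^TR_tdt}\,\mathcal E\Big(-\frac43\int w^\top dM\Big)_T^{1/2}.$$
The Cauchy–Schwarz and Jensen inequalities yield $\mathbb EN_T^2\le\underline q_m^{1/3}$. After adjusting $z$, we get $\mathcal R(m)\ge-\frac13\log\underline q_m$. Theorems 4.1 and 5.2 therefore also hold for this larger set of priors. ◊

## 4 The diversification law

With the convention $1/0=\infty$, let $k_0=\max(1,1/\epsilon,1/L)$. For $1\le k\le d$ define
$$\tau_k=\begin{cases}1,&k\le k_0,\\(Lk)^{-1/\gamma},&k>k_0,\end{cases}\qquad\ell_k=\log\frac{ed}k,\qquad s_k=\tau_k^{2H}\ell_k .$$
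These sequences are nonincreasing. Set
$$\Psi(n)=\sum_{k=1}^ns_k,\qquad m_\delta=\max\{k\le d:s_k\ge\delta^2\},\qquad\kappa=\frac{2H}\gamma .$$
Since $\delta\le1$, every integer $k\le\min(d,k_0)$ satisfies $k\le m_\delta$.

**Theorem 4.1 (Diversification law).** *Assume* (H). *For all $1\le m\le d$, $\epsilon\in[0,2]$, $L\in[0,\infty]$ and $\delta\in[0,1]$,*
$$\mathcal R(m)\ \asymp\ \Psi(m\wedge m_\delta)=\sum_{k=1}^{m\wedge m_\delta}\tau_k^{2H}\log\frac{ed}k .$$
*The constants depend only on $(H,\gamma,\nu,T)$.*

**Interpretation.** Without ambiguity the sum is $\sum_{k\le m}\ell_k$. This is the order of the sum of the $m$ largest squares among $d$ independent Gaussian Sharpe ratios.

In a portfolio of $k$ assets, correlation errors begin to matter when they reach $1/k$. For $k>k_0$, the correlations need a time $\tau_k$ to depart that far from their forecast. They can absorb older news about expected returns, but not more recent news. The variance of the recent news is of order $\tau_k^{2H}$, which discounts the $k$-th term. The sum stops when the discounted Sharpe ratio $\sqrt{s_k}$ falls below the drift ambiguity $\delta$. ◊

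**Remark 4.1 (Extreme cases).** If $\epsilon=0$ or $L=0$, then $\mathcal R(m)\asymp m\log(ed/m)$. This covers a constant but entirely unknown correlation matrix. If $L=\infty$, then $\mathcal R(m)\asymp n\log(ed/n)$ with $n=\min\{m,\max(1,1/\epsilon)\}$. With unrestricted speed, the order of the premium thus saturates at about $1/\epsilon$ assets. ◊

The theorem rests on two estimates. The first comes from an explicit asset selection rule, and the second from an explicit correlation process.

**Lemma 4.1.** *For every $\mathbb Q\in\mathcal Q$ and $t\in(T/2,T]$,*
$$\mathbb E_{\mathbb Q}\exp\Big(-\frac T2\underline R_m(\hat\beta_t,C_t)\Big)\le e^{-c\Psi(m\wedge m_\delta)} .$$

**Proof.** See Appendix A.1.

**Lemma 4.2.** *We have* $\displaystyle\inf_{\mathbb Q\in\mathcal Q}\ \sup_{t\in[0,T]}\mathbb E_{\mathbb Q}\,\overline R_m(\hat\beta_t,C_t)\lesssim\Psi(m\wedge m_\delta)$.

**Proof.** See Appendix A.2.

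**Proof of Theorem 4.1.** Since $\underline R_m\ge0$, Jensen's inequality in time gives
$$\exp\Big(-\int_0^T\underline R_m\,dt\Big)\le\frac2T\int_{T/2}^T\exp\Big(-\frac T2\underline R_m\Big)dt .$$
By Lemma 4.1, $-\log\underline q_m\ge c\Psi(m\wedge m_\delta)$. Jensen's inequality under $\mathbb Q$ gives $-\log\overline q_m\le\inf_{\mathbb Q}\mathbb E_{\mathbb Q}\int_0^T\overline R_m\,dt$. Lemma 4.2 and Theorem 3.1 complete the proof. □

**Conclusion of Part I.** The width of the correlation intervals enters the law only through $k_0$. Beyond $k_0$ assets, the decay of the terms is governed by the ratio of the two regularity exponents.

# Part II: Applications

## 5 Applications and examples

### 5.1 Full ambiguity and the threshold for anti-diversification

By Theorem 3.1, the best strategy in $\mathcal A_1$ holds an asset with the largest $|\hat\beta^i_t|$, provided that this exceeds $\delta$. This is the selection rule of PWZ. Its premium is
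$$\mathcal R(1)=-\log\mathbb E\exp\Big(-\int_0^T\max_i(|\hat\beta^i_t|-\delta)_+^2\,dt\Big)\asymp\log(ed),\tag{5.1}$$
and does not depend on $\epsilon$ or $L$.

**Theorem 5.1 (Threshold for anti-diversification).** *Assume* (H), *$\epsilon=2$ and $\delta\in[0,1]$.*

*(i) If $\gamma<2H$, then for all $d\ge1$ and $1\le L<\infty$,*
$$\mathcal R(1)\le\mathcal R(d)\le\big(1+KL^{-1/2}\big)\mathcal R(1).$$

*(ii) If $\gamma\ge2H$, then for every fixed $L<\infty$, $\mathcal R(1)/\mathcal R(d)\to0$ as $d\to\infty$, with $(H,\gamma,\nu,T)$ fixed.*

**Proof.** See Appendix A.3.

**Remark 5.1 (Financial interpretation).** To offset a revision of size $h^H$ in the Sharpe ratios, it suffices to add a new risk factor with loadings of that size. Correlations are quadratic in the loadings, so they move by only $h^{2H}$. This explains the doubled exponent. The same doubling appears in the mollification estimate of Constantin, E and Titi (1994).

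For Ornstein–Uhlenbeck predictors the critical class is that of Lipschitz correlations. In a large enough market, an investor who accepts any finite speed limit on correlations gives up almost all of her robust premium by holding one asset. ◊

**Remark 5.2 (Why we compare values).** Let $\delta=0$, $L<\infty$ and $\gamma>H$. In every scenario and at each $t>0$, the optimal allocation $C_t^{-1}\hat\beta_t$ almost surely has no zero coordinate.

To see this, fix $i$ and $H<a<\min(\gamma,1)$, and put $y_h=(C_{t-h}^{-1}\hat\beta_t)_i$. Given the past at $t-h$ and all $Z^l$ with $l\neq i$, this variable is Gaussian. Its variance is at least $h^{2H}/\nu$, because $(C^{-1})_{ii}\ge1$. So $\mathbb Q(|y_h|\le h^a)\to0$ as $h\to0$. If $(C_t^{-1}\hat\beta_t)_i=0$, then $|y_h|\le h^a$ for all small $h$. Fatou's lemma gives the claim.

For $H<\gamma<2H$, full ambiguity and large $L$, the optimal rule thus holds every asset although one asset earns almost the same premium. Counting nonzero positions would miss this. ◊

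### 5.2 Partial diversification

We now let the market grow with $(H,\gamma,\nu,T,\epsilon,L,\delta)$ fixed. Call a portfolio size $m=m(d)$ *sufficient* if $\liminf_d\mathcal R(m)/\mathcal R(d)>0$. In this subsection the constants may depend on all the fixed parameters.

**Theorem 5.2 (Large markets).** *Assume* (H), *$\epsilon\in(0,2]$ and $0<L<\infty$. As $d\to\infty$, the order of $\mathcal R(d)$ is given in the table below. A size $m(d)$ is sufficient if and only if the quantity in the last column has a positive lower limit.*

| Regularity | Drift ambiguity | Order of $\mathcal R(d)$ | Criterion |
|---|---|---|---|
| $\gamma<2H$ | $0\le\delta\le1$ | $\log d$ | $1$ (every size suffices) |
| $\gamma=2H$ | $\delta=0$ | $(\log d)^2$ | $\log m/\log d$ |
| $\gamma=2H$ | $0<\delta\le1$ | $\log d\,\log\log d$ | $\log m/\log\log d$ |
| $\gamma>2H$ | $\delta=0$ | $d^{1-2H/\gamma}$ | $m/d$ |
| $\gamma>2H$ | $0<\delta\le1$ | $(\log d)^{\gamma/(2H)}$ | $m/(\log d)^{\gamma/(2H)}$ |

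**Proof.** Here $s_k\asymp k^{-\kappa}\ell_k$, so
$$\Psi(n)\asymp\begin{cases}\log(ed),&\kappa>1,\\ \log(2n)\log(ed),&\kappa=1,\\ n^{1-\kappa}\log(ed/n),&\kappa<1.\end{cases}$$
For the lower bound in the second line, use the terms $k\le\sqrt n$. For the third line, write $\ell_k=\ell_n+\log(n/k)$ and compare with an integral.

If $\delta=0$, then $m_\delta=d$. If $\delta>0$, the inequality $s_k\ge\delta^2$ forces $k\lesssim(\log d)^{1/\kappa}$. In that range $\ell_k\asymp\log d$, so $m_\delta\asymp(\log d)^{1/\kappa}$. Every entry now follows from Theorem 4.1. □

**Remark 5.3 (Financial interpretation: joint ambiguity).** Take diffusive predictors and correlations with Lipschitz derivatives, so that $H=1/2$ and $\gamma=2$. Drift ambiguity alone leaves a premium of order $d$, and correlation ambiguity alone leaves one of order $\sqrt d$. In both cases a positive fraction of the market is needed. Under joint ambiguity, the premium and the number of assets needed are both of order $(\log d)^2$.

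The reason is that correlation ambiguity restricts large portfolios to trading on very recent news. Such news is small, and drift ambiguity removes it. ◊

**Conclusion of Part II.** Under (H), correlation ambiguity alone justifies portfolios of bounded size in large markets exactly when $\gamma<2H$. All comparisons concern the premium $\mathcal R$, which is the exponent in the mean-variance value. We have not determined the leading constants in Theorem 4.1.

# Appendix

## A.1 Proof of Lemma 4.1

If $L=\infty$, the terms with $k>k_0$ vanish, and we may assume $m\le k_0$. Fix an integer $n\le m$ with $n\le\max(1,d/2)$, to be chosen in Step 4. Choose disjoint sets of assets $G_1,\dots,G_n$ of sizes
$$n_k=\Big\lceil\tfrac14\sqrt{d/k}\Big\rceil .$$
This is clearly possible if $n=1$. Otherwise $\sum_kn_k\le n+\frac12\sqrt{dn}\le d$. Note that $\log(en_k)\ge\ell_k/4$.

• *Step 1: forecasts of the correlation.* Put $h_k=\min(1,T/2)\,\tau_k$, so that $t-h_k>0$. For $k\ge2$, define a matrix $P^k$ as follows. If $k\le1/\epsilon$, let $P^k=\hat C$. Otherwise let $P^k$ be the Taylor polynomial of $C$ of order $p$ at time $t-h_k$, evaluated at $t$. Then $P^k$ is known at time $t-h_k$, and
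$$|\rho^{ij}_t-P^k_{ij}|\le1/k,\qquad i\ne j.\tag{A.1}$$
Indeed, the error is at most $\epsilon$ in the first case. In the second it is at most $L\tau_k^\gamma$, and either $k\le1/L$ or $k>k_0$.

• *Step 2: selection of the assets.* We use a form of matching pursuit (Mallat and Zhang, 1993) in which later steps use more recent forecasts. Suppose that assets $i_j\in G_j$ and weights $w_j$ have been chosen for $j<k$. For $i\in G_k$ set
$$y_i=\hat\beta^i_t-\sum_{j<k}P^k_{i\,i_j}w_j .$$
Let $i_k$ be the first maximizer of $|y_i|$ over $G_k$, and put
$$D_k=|y_{i_k}|,\qquad w_k=\tfrac15\,\mathrm{sgn}(y_{i_k})(D_k-\delta)_+ .$$
Consider the portfolio with weight $w_k$ on asset $i_k$. By (A.1),
$$\underline R_m(\hat\beta_t,C_t)\ge\sum_{k\le n}\big[2|w_k|(D_k-\delta)_+-w_k^2\big]-2\sum_{k\le n}|w_k|\,\frac1k\sum_{j<k}|w_j| .$$
Hardy's inequality states that $\sum_k\big(\frac1k\sum_{j\le k}|w_j|\big)^2\le4\sum_kw_k^2$. With the Cauchy–Schwarz inequality, it bounds the subtracted term by $4\sum_kw_k^2$. Therefore
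$$\underline R_m(\hat\beta_t,C_t)\ge\frac15\sum_{k\le n}(D_k-\delta)_+^2.\tag{A.2}$$

• *Step 3: the gain from one step.* Let $\mathcal G_k$ be generated by the past of $(Z,C)$ at time $t-h_k$, and by the entire paths $Z^l$ for $l\in G_1\cup\dots\cup G_{k-1}$ and for $l>d$. Since $h_k$ is nonincreasing, these $\sigma$-fields increase with $k$. By induction, $(i_j,w_j,D_j)_{j<k}$ is $\mathcal G_k$-measurable.

For $i\in G_k$, the variable $y_i$ is the sum of a $\mathcal G_k$-measurable term and $\int_{t-h_k}^tg_i(t-s)dZ^i_s$. By the definition of a scenario, these integrals are independent of each other and of $\mathcal G_k$. Their variances are at least $\varsigma_k^2:=h_k^{2H}/\nu\le1$. Shifting a centered Gaussian variable stochastically increases its absolute value. Hence, given $\mathcal G_k$, $D_k$ stochastically dominates $\varsigma_kU_k$, where $U_k$ is the largest absolute value of $n_k$ independent standard normal variables.

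Put $\lambda_k=\log(en_k)\ge1$, so that $\varsigma_k^2\lambda_k\gtrsim s_k$. We claim that
$$\delta\le\tfrac12\varsigma_k\sqrt{\lambda_k}\quad\Longrightarrow\quad\mathbb E\Big[e^{-\frac T{10}(D_k-\delta)_+^2}\,\Big|\,\mathcal G_k\Big]\le e^{-cs_k}.\tag{A.3}$$
The lower bound for the Gaussian tail gives
$$\Pr\big(U_k\le\sqrt{\lambda_k}\big)\le\exp\big(-c\,n_ke^{-\lambda_k/2}/\sqrt{\lambda_k}\big)\le e^{-u},\qquad u=c_1\lambda_k .$$
So the expectation in (A.3) is at most
$$e^{-u}+(1-e^{-u})e^{-v},\qquad v=\min\big(u,\,T\varsigma_k^2\lambda_k/40\big)\gtrsim s_k .$$
If $v\ge2$, this is at most $2e^{-v}\le e^{-v/2}$. If $v\le2$, it equals $1-(1-e^{-u})(1-e^{-v})\le1-(1-e^{-c_1})v/3$. This proves (A.3).

• *Step 4: choice of $n$.* The hypothesis of (A.3) holds whenever $s_k\ge K\delta^2$, for a suitable $K$. Fix an integer $K'\ge2$ with $\min\{(K')^\kappa,\log(eK')\}\ge K$. Put
$$\bar n=m\wedge m_\delta,\qquad n=\max\big(1,\lfloor\bar n/K'\rfloor\big).$$
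Since $s_k$ is nonincreasing, $\Psi(n)\ge\Psi(\bar n)/(2K')$.

Suppose that $d\ge K'$, so that $n\le d/K'$, and let $k\le n$. If $k\le k_0$, then $s_k=\ell_k\ge\log(eK')\ge K\delta^2$. If $k>k_0$, then $k\geq2$ and $K'k\le m_\delta$, so $s_k\ge(K')^\kappa s_{K'k}\ge K\delta^2$. Thus (A.3) applies to every $k\le n$. The lemma follows from (A.2) by successive conditioning.

If $d<K'$, then $n=1$ and $\Psi(\bar n)\lesssim1$. For a standard normal variable $\xi$, the expectation in the lemma is at most $\mathbb E\exp(-\frac T{10}(\varsigma_1|\xi|-1)_+^2)$. This is a constant smaller than one, which suffices. □

## A.2 Proof of Lemma 4.2

We add factors to $\hat C$ that account for most of the vector of Sharpe ratios. Each factor has the same form as the worst-case matrix of PWZ. The following deterministic bound measures their effect.

**Lemma A.1.** *Let $x=\sum_j\theta_jv_j+r+e$ be a finite sum, with $\theta_j\in\mathbb R$, $v_j,r,e\in\mathbb R^d$, and $\sum_j(v^i_j)^2\le1/(2\nu)$ for all $i$. Let $C$ have unit diagonal and the off-diagonal entries of $\hat C+\sum_jv_jv_j^\top$. Then $C$ is positive definite and, for every $u\ge0$,*
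$$\overline R_m(x,C)\le\sum_j\theta_j^2+6\nu\Big(m(u-\delta)_+^2+\sum_i(|r_i|-u)_+^2+\|e\|_2^2\Big).$$

**Proof.** By (H), $C\succeq\frac1{2\nu}I+\sum_jv_jv_j^\top$. Let $\tilde r_i=\mathrm{sgn}(r_i)(|r_i|-\delta)_+$ and $\beta=x-r+\tilde r$, so that $\|\beta-x\|_\infty\le\delta$. If $w$ is supported in a set $S$ of size at most $m$, completing squares gives
$$2w^\top\beta-w^\top Cw\le\sum_j\theta_j^2+2\nu\sum_{i\in S}(\tilde r_i+e_i)^2 .$$
Now use $|\tilde r_i|\le(u-\delta)_++(|r_i|-u)_+$. □

We also use two Gaussian facts. If $\xi$ is centered with variance at most $\varsigma^2$, then for $u\geq0$,
$$\mathbb E(|\xi|-u)_+^2\le\varsigma^2e^{-u^2/(2\varsigma^2)}.\tag{A.4}$$
If $\xi$ is a Gaussian vector whose covariance has operator norm at most $\varsigma^2$, then
$$\mathbb E\exp\big(\|\xi\|_2^2/(8\varsigma^2)\big)\le\exp\big(\mathbb E\|\xi\|_2^2/(2\varsigma^2)\big).\tag{A.5}$$
The first follows by shifting the Gaussian integral. For the second, use $\|\xi\|_2^2\le2\|\xi-\mathbb E\xi\|_2^2+2\|\mathbb E\xi\|_2^2$, diagonalize the covariance, and note that $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$.

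We turn to Lemma 4.2. The case $L=\infty$ follows by letting $L\to\infty$, since $\mathcal Q$ increases with $L$. Assume $L<\infty$, and put
$$n=\min(m,K'm_\delta),$$
where the integer $K'\ge2$ is fixed in Step 6. As $\Psi(n)\le K'\Psi(m\wedge m_\delta)$, it suffices to obtain a bound of order $\Psi(n)$.

Suppose first that $n\le k_0$. Then $n\le m_\delta$, so $n=m$. Take $C=\hat C$ and apply Lemma A.1 with no factors, $r=\hat\beta_t$ and $e=0$. By (2.1) and (A.4), the choice $u=K\sqrt{\ell_m}$ with $K$ large gives $\mathbb E\overline R_m\lesssim m\ell_m\le\Psi(m)$.

From now on $n>k_0$. In particular $\epsilon,L>0$.

• *Step 1: decomposition into time scales.* Set
$$k_j=2^{j\gamma}k_0,\qquad h_j=(Lk_j)^{-1/\gamma}=2^{-j}h_0\le1 .$$
Let $J\ge0$ be the largest integer with $k_J\le n$. Then $n<2^\gamma k_J$ and $h_J<2\tau_n$.

Fix a smooth probability density $\phi$ supported in $[0,1]$, and let $\phi_h=h^{-1}\phi(\cdot/h)$. Convolution with $\phi_h$ uses only the past. Define $b_0=1$, $\psi_0=\phi_{h_0}$, $Y_0=\phi_{h_0}*\hat\beta$, and for $1\le j\le J$,
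$$b_j=h_j^H,\qquad\psi_j=\phi_{h_j}+\phi_{h_{j-1}},\qquad Y_j=b_j^{-1}(\phi_{h_j}-\phi_{h_{j-1}})*\hat\beta .$$
Telescoping gives a one-sided form of Calderón's reproducing formula:
$$\hat\beta=\sum_{j=0}^Jb_j\,\psi_j*Y_j+r,\qquad r=\hat\beta-\phi_{h_J}*\phi_{h_J}*\hat\beta.\tag{A.6}$$
By (2.1), each $r^i_t$ is centered Gaussian with variance at most $K_0\tau_n^{2H}$.

The Fourier transform of $\phi_h-\phi_{2h}$ has modulus at most $K\min(h|\omega|,1/(h|\omega|))$. Put $\chi(y)=\min(y,1/y)^{1-H}$. For $j,l\ge1$ and any times $s,s'$, (H) gives
$$|\mathrm{Cov}(Y^i_j(s),Y^i_l(s'))|\lesssim\int_0^\infty\chi(h_j\omega)\chi(h_l\omega)\frac{d\omega}\omega\lesssim(1+|j-l|)\,2^{-(1-H)|j-l|}.$$
The $Y_j$ with $j\geq1$ are centered, and $\mathbb E|Y^i_0(s)|^2\lesssim1$. Hence there is $K_1$ such that $\mathbb E|Y^i_j(s)|^2\le K_1$ and, for any times $t_0,\dots,t_J$, the covariance of $(Y^i_j(t_j))_{0\le j\le J}$ has operator norm at most $K_1$.

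• *Step 2: truncation.* The constraints on $C$ must hold for every pair and every date, so large coefficients have to be removed. We use a stopping argument of the kind familiar for square functions in harmonic analysis. Let
$$A_j^2=K_2\big[\ell_n+\min\{(J-j)^2,J\}\big],$$
with $K_2$ fixed in Step 4. The sequence $A_j$ is nonincreasing, and
$$\sum_jA_j^{-2}\le4/K_2,\qquad A_j^2\ge K_2(\ell_n+J-j).\tag{A.7}$$
Fix an asset $i$ and omit its index. Call a time $s$ *good at level $j$* if
$$|Y_j(s)|\le A_j\qquad\text{and}\qquad\sum_{l\le j}\frac1{2h_lA_l^2}\int_{s-2h_l}^sY_l(s')^2ds'\le1,$$
and *bad* otherwise. Put $\bar Y_j(s)=Y_j(s)/A_j$ at good times and $\bar Y_j(s)=0$ at bad times. These processes are adapted and bounded by one. We claim that for every $t$,
$$\sum_{j=0}^J\frac1{2h_j}\int_{t-2h_j}^t\bar Y_j(s)^2ds\le3.\tag{A.8}$$

Let $j^*$ be the largest level with a good time $s\in[t-2h_{j^*},t]$. If there is none, the sum is zero. Higher levels contribute nothing. For $l\le j^*$, cover $[t-2h_l,t]$ by $[s-2h_l,s]$ and $[s,t]$. The first pieces contribute at most $1$ in total, since $s$ is good. The second contribute at most $\sum_{l\le j^*}h_{j^*}/h_l\le2$. This proves (A.8).

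• *Step 3: the correlation process.* For a small constant $\eta>0$, define
$$U_j=\psi_j*\bar Y_j,\qquad v_j=\eta k_j^{-1/2}U_j,\qquad\theta_j=\eta^{-1}b_jA_jk_j^{1/2}.$$
Then (A.6) becomes $\hat\beta=\sum_j\theta_jv_j+r+e$, where
$$e^i=\sum_jb_j\,\psi_j*\big(Y^i_j\,1_{\{\text{bad at level }j\text{ for asset }i\}}\big).$$
Let $C_t$ be the matrix of Lemma A.1 built from the $v_j(t)$. For $i\ne i'$,
$$\rho^{ii'}=\hat\rho^{ii'}+\eta^2L\sum_jh_j^\gamma F_j,\qquad F_j=U^i_jU^{i'}_j .$$
The kernel $\psi_j$ is supported in $[0,2h_j]$, and $|\psi_j^{(q)}|\lesssim h_j^{-1-q}$ for $0\le q\le p+1$. By (A.8), the Cauchy–Schwarz inequality and the Leibniz rule,
$$\sum_jh_j^{2q}\big|(U^i_j)^{(q)}(t)\big|^2\lesssim1,\qquad\sum_jh_j^q\big|F_j^{(q)}(t)\big|\lesssim1,\qquad0\le q\le p+1.\tag{A.9}$$
Taking $q=0$, both $\sum_j(v_j^i)^2$ and $|\rho^{ii'}-\hat\rho^{ii'}|$ are $\lesssim\eta^2/k_0\le\eta^2\min(1,\epsilon)$.

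If $\gamma$ is an integer, (A.9) with $q=p+1=\gamma$ gives $[\rho^{ii'}]_\gamma\lesssim\eta^2L$. Otherwise $0<\gamma-p<1$, and the same bound follows from
$$\sum_jh_j^\gamma\big|F_j^{(p)}(t)-F_j^{(p)}(s)\big|\lesssim\sum_jh_j^{\gamma-p}\min\Big(1,\frac{|t-s|}{h_j}\Big)\lesssim|t-s|^{\gamma-p}.$$
For $\eta$ small enough, Lemma A.1 applies and $C\in\mathcal C$. Since $C$ is adapted to $Z$, it defines a scenario.

• *Step 4: the truncation error.* Fix $i$, $j$ and $s$. The sum in the definition of a good time equals $\int_0^1\|\xi(y)\|_2^2dy$, where
$$\xi(y)=\big(Y^i_l(s-2h_ly)/A_l\big)_{l\le j}.$$
This vector has covariance norm at most $K_1/A_j^2$. If $K_2\ge32K_1$, then $\mathbb E\|\xi(y)\|_2^2\le1/8$ by (A.7). We apply (A.5), Jensen's inequality in $y$, and Markov's inequality. The single variable $Y^i_j(s)/A_j$ is treated in the same way. This gives
$$\Pr(s\text{ is bad at level }j)\le2e^{-A_j^2/(16K_1)}\le2\cdot16^{-(J-j)}(k_j/d)^2 .$$
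The last inequality holds for $K_2$ large, by (A.7) and $\log(d/k_j)\lesssim\ell_n+J-j$.

The fourth moment of $Y^i_j(s)$ is bounded. Hölder's inequality therefore gives
$$\|Y^i_j(s)1_{\{\text{bad}\}}\|_{L^2}\lesssim2^{-(J-j)}(k_j/d)^{1/2}.$$
Put $a_j=k_jb_j^2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E\|e_t\|_2^2\lesssim\Big(\sum_j2^{-(J-j)}a_j^{1/2}\Big)^2\lesssim\sum_ja_j\lesssim\sum_j\theta_j^2.\tag{A.10}$$

• *Step 5: the premium paid by the factors.* Extend $s_k$ to real $k\in[1,d]$ by the same formula. It remains nonincreasing, and $a_j\log(ed/k_j)=k_js_{k_j}$. We have $k_0s_{k_0}\le2\Psi(n)$, and for $j\ge1$,
$$(1-2^{-\gamma})k_js_{k_j}\le\int_{k_{j-1}}^{k_j}s_k\,dk .$$
Since $\int_1^ns_k\,dk\le\Psi(n)$ and $\log(ed/k_j)\gtrsim\ell_n+J-j$, it follows that
$$\sum_ja_j(\ell_n+J-j)\lesssim\Psi(n).\tag{A.11}$$

Next we check that
$$\sum_ja_j\min\{(J-j)^2,J\}\lesssim\sum_ja_j(1+J-j).$$
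The term $j=0$ is at most $a_0J$. For $j\ge1$, the sequence $a_j$ is geometric with ratio $2^{\gamma-2H}$. If $\gamma>2H$, then $\sum_{j\ge1}a_j(J-j)^2\lesssim a_J$. If $\gamma\le2H$, the sequence is nonincreasing, and Chebyshev's sum inequality gives $\sum_{j\ge1}a_j(1+J-j)\ge\frac J2\sum_{j\ge1}a_j$. Together with (A.11) and $\ell_n\geq1$, this yields
$$\sum_j\theta_j^2=\eta^{-2}\sum_ja_jA_j^2\lesssim\Psi(n).\tag{A.12}$$

• *Step 6: the residual.* Take $u^2=2K_0s_n$. By (A.4),
$$\mathbb E\sum_i(|r^i_t|-u)_+^2\le dK_0\tau_n^{2H}e^{-\ell_n}\le K_0ns_n\le K_0\Psi(n).$$
If $n=m$, then $m(u-\delta)_+^2\le2K_0\Psi(n)$.

Otherwise $n=K'm_\delta<m$. In this case $s_{m_\delta+1}<\delta^2\le1$, so $m_\delta+1>k_0$, and
$$s_n\le(K'/2)^{-\kappa}s_{m_\delta+1}\le(K'/2)^{-\kappa}\delta^2 .$$
The constant $K_0$ does not depend on $K'$. We fix $K'$ with $(K'/2)^\kappa\ge2K_0$, so that $u\le\delta$ and $m(u-\delta)_+^2=0$.

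Inserting these bounds, (A.10) and (A.12) into Lemma A.1 gives $\mathbb E\overline R_m(\hat\beta_t,C_t)\lesssim\Psi(n)$ for every $t$. □

## A.3 Proof of Theorem 5.1

Part (i) uses a pathwise statement that needs no probabilistic assumption.

**Lemma A.2.** *Let $\gamma/2<a<1$, $\Lambda>0$ and $h\in(0,1]$. Consider paths $x:[-1,T]\to\mathbb R^d$ with*
$$\|x_t\|_\infty\le\Lambda,\qquad\|x_t-x_s\|_\infty\le\Lambda|t-s|^a .$$
*To each such path one can associate, non-anticipatively, a path $C$ of positive definite correlation matrices on $[0,T]$ with*
$$[\rho^{ij}]_\gamma\le K_3h^{-\gamma},\qquad x_t^\top C_t^{-1}x_t\le\|x_t\|_\infty^2+K_3\Lambda^2h^a .$$
*The constant $K_3\ge1$ depends only on $(a,\gamma)$.*

**Proof.** In this proof all constants depend only on $(a,\gamma)$. Let $h_j=2^{-j}h$, and put
$$y=\phi_h*\|x\|_\infty+\Lambda h^a,\qquad u_0=\frac{\phi_h*x}y,\qquad u_j=\frac{(\phi_{h_j}-\phi_{h_{j-1}})*x}{\Lambda h_j^a}\quad(j\ge1).$$
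Here $\|x\|_\infty$ denotes the function $t\mapsto\|x_t\|_\infty$. Then $|u^i_j|\le1$ and
$$x=yu_0+\sum_{j\ge1}\Lambda h_j^au_j .$$
Derivatives of $\phi_h$ have integral zero. So for $1\le q\le p+1$, the $q$-th derivatives of $y$ and of $\phi_h*x^i$ are $\lesssim\Lambda h^{a-q}\le yh^{-q}$ in absolute value. This gives $|(u^i_0)^{(q)}|\lesssim h^{-q}$. The same cancellation gives $|(u^i_j)^{(q)}|\lesssim h_j^{-q}$ for $j\geq1$. Consequently $[u^i_ju^{i'}_j]_\gamma\lesssim h_j^{-\gamma}$ for all $j\ge0$.

Fix $\gamma'\in(\gamma,2a)$. Let $\pi_0=1-h^a/2$, and let $\pi_j=c\,h^a2^{-j\gamma'}$ for $j\ge1$, with $c$ chosen so that $\sum_{j\ge1}\pi_j=h^a/4$. Let $C$ have unit diagonal and the off-diagonal entries of $\sum_j\pi_ju_ju_j^\top$. Then
$$C\succeq\frac{h^a}4I+\sum_j\pi_ju_ju_j^\top .$$
Since $\gamma'>\gamma$, the series converges together with its first $p$ derivatives, and $[\rho^{ii'}]_\gamma\lesssim\sum_j\pi_jh_j^{-\gamma}\lesssim h^{-\gamma}$. Completing squares as in Lemma A.1,
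$$x^\top C^{-1}x\le\frac{y^2}{\pi_0}+\sum_{j\ge1}\frac{\Lambda^2h_j^{2a}}{\pi_j}.$$
The series is $\lesssim\Lambda^2h^a$ because $\gamma'<2a$. Finally $y_t\le\|x_t\|_\infty+2\Lambda h^a$, which gives the claim. □

**Proof of (i).** The first inequality is clear. Fix $a=(H+\gamma/2)/2$, so that $\gamma/2<a<H$. If $1\le L\le K_3$, Theorem 4.1 gives
$$\mathcal R(d)\lesssim\log(ed)\sum_{k\ge1}k^{-\kappa}\lesssim\mathcal R(1),$$
which suffices. Assume now $L>K_3$, and take $h=(K_3/L)^{1/\gamma}$.

Let $\Xi_t$ be the largest of the supremum norms and $a$-Hölder seminorms of the $\hat\beta^i$ on $[-1,t]$. By (2.1) and Kolmogorov's criterion, each of these has bounded expectation. Gaussian concentration for seminorms and a union bound give
$$\Pr(\Xi_T>\Lambda)\le Kd\,e^{-c\Lambda^2}.$$
By (5.1), we may choose $\Lambda^2\asymp\log(edL)$ so that this probability is at most $e^{-\mathcal R(1)}/(2L)$.

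Let $x^i=\mathrm{sgn}(\hat\beta^i)(|\hat\beta^i|-\delta)_+$, stopped at $\inf\{t:\Xi_t>\Lambda\}$, and set $x\equiv0$ if $\Xi_{-1}>\Lambda$. Lemma A.2 applies to $x$ and, since $\epsilon=2$, produces a scenario. On $\{\Xi_T\le\Lambda\}$ we have $\|x_t-\hat\beta_t\|_\infty\le\delta$, and so
$$\overline R_d(\hat\beta_t,C_t)\le x_t^\top C_t^{-1}x_t\le\max_i(|\hat\beta^i_t|-\delta)_+^2+K_3\Lambda^2h^a .$$
Theorem 3.1 and (5.1) now give
$$e^{-\mathcal R(d)}\ge e^{-TK_3\Lambda^2h^a}\,e^{-\mathcal R(1)}\Big(1-\frac1{2L}\Big).$$
Since $a/\gamma>1/2$,
$$\mathcal R(d)-\mathcal R(1)\lesssim L^{-a/\gamma}\log(edL)+L^{-1}\lesssim L^{-1/2}\log(ed)\lesssim L^{-1/2}\mathcal R(1).$$

**Proof of (ii).** For each fixed $k$, $s_k/\log(ed)\to\tau_k^{2H}>0$ as $d\to\infty$. In particular $m_\delta\to\infty$. By Theorem 4.1 and (5.1),
$$\liminf_{d\to\infty}\frac{\mathcal R(d)}{\mathcal R(1)}\gtrsim\sum_{k\ge1}\tau_k^{2H}.$$
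The series diverges because $2H/\gamma\le1$. □
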